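\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Pb}{P}

\begin{document}
\title{Sharp inequalities for the dispersion of an\\ asymmetric power loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For an asymmetric linear loss and a symmetric unimodal forecast error,
the correction that minimizes the expected loss is known to lower the variance of the loss too.
We ask how this depends on the exponent $p$ of the loss.
For $p > 1$ and an arbitrary symmetric error, we show that the optimal correction multiplies the variance by at most
$\max\{1, (p-1)^{-2}\}$, and that this constant is sharp.
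Thus unimodality is unnecessary exactly when $p \geq 2$.
For $p \geq 1$ and a symmetric unimodal error, we show that every correction that lowers the expected loss, optimal or not,
lowers the centered loss in the convex order.
For $p < 1$, even the variance inequality fails.
\end{abstract}

\section{Introduction}
Consider a forecast $\hat{y}$ of a quantity $y$, and fix $p, k_{1}, k_{2} > 0$.
Our standing assumptions are the following.
\begin{enumerate}
\item[(I)]
The error $\hat{y} - y$ is a random variable $Z$ which has the same distribution as $-Z$ and satisfies $\Ex[|Z|^{2p}] < \infty$.
\item[(II)]
An error $z$ costs
\[
L(z) :=
\begin{cases}
k_{1} z^{p}, & z \geq 0, \\
k_{2} (-z)^{p}, & z < 0.
\end{cases}
\]
\end{enumerate}
Unimodality is assumed only where we say so:
\begin{enumerate}
\item[(U)] $Z$ has a density which is non-increasing on $\mathbb{R}_{>0}$.
\end{enumerate}
Correcting the forecast to $\hat{y} + c$ changes the loss to $L(Z + c)$.
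Let $C$ be a minimizer of $\Ex[L(Z + c)]$.
For $p = 1$, Yamaguchi, Yamaguchi and Hori \cite{YYH} proved under (U) that
\begin{equation}\label{eq:var}
\Va[L(Z + C)] \leq \Va[L(Z)].
\end{equation}
So a correction chosen only for the mean improves the variance as well.
For which exponents does this happen, and for which of them is unimodality needed?
The next three theorems give the answer.
Inequality~\eqref{eq:var} follows from symmetry alone exactly when $p \geq 2$,
and from symmetry and unimodality exactly when $p \geq 1$.

\begin{thm}\label{thm:sym}
If $p > 1$, then
\[
\Va[L(Z + C)] \leq \max\left\{ 1, \frac{1}{(p - 1)^{2}} \right\} \Va[L(Z)],
\]
and the inequality is strict unless $C = 0$.
No smaller constant depending only on $p$ is possible.
If $0 < p \leq 1$, then no finite constant depending only on $p$ is possible.
\end{thm}

Under (U), the correction need not be optimal, and the square in the variance may be replaced by any convex function.

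\begin{thm}\label{thm:cx}
Assume {\rm (U)} and $p \geq 1$.
If $c \in \mathbb{R}$ satisfies $\Ex[L(Z + c)] \leq \Ex[L(Z)]$, then
\begin{equation}\label{eq:cx}
\Ex\bigl[ \varphi\bigl( L(Z + c) - \Ex[L(Z + c)] \bigr) \bigr]
\leq \Ex\bigl[ \varphi\bigl( L(Z) - \Ex[L(Z)] \bigr) \bigr]
\end{equation}
for every convex $\varphi \colon \mathbb{R} \to \mathbb{R}$,
and $\Va[L(Z + c)] < \Va[L(Z)]$ unless $c = 0$.
Conversely, if $c$ lies in the support of $Z$ and \eqref{eq:cx} holds for every convex $\varphi$,
then $\Ex[L(Z + c)] \leq \Ex[L(Z)]$.
\end{thm}

Neither $p \geq 1$ nor (U) can be dropped.

\begin{thm}\label{thm:neg}
\leavevmode
\begin{enumerate}
\item[{\rm (i)}]
For any $0 < p < 1$ and any $k_{1} \neq k_{2}$, there is a bounded $Z$ satisfying {\rm (I)} and {\rm (U)}
such that $\Va[L(Z + C)] > \Va[L(Z)]$ for every minimizer $C$.
\item[{\rm (ii)}]
For any $p > 0$, there are $k_{1}$, $k_{2}$, a convex $\varphi$ and a bounded $Z$ satisfying {\rm (I)}
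for which \eqref{eq:cx} fails at $c = C$.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:sym} and \ref{thm:cx} each rest on one inequality for the function $L$.
For $a \geq 0$, split the shifted loss $L(s - a)$ into its even and odd parts
\[
m_{a}(s) := \frac{L(s - a) + L(-s - a)}{2}, \qquad
h_{a}(s) := \frac{L(s - a) - L(-s - a)}{2}.
\]

\begin{lem}\label{lem:odd}
Let $p > 1$, $k_{1} > k_{2}$, $a > 0$ and $\rho := \min\{1, p - 1\}$.
For all $s \geq 0$,
\[
h_{0}(s) + \rho h_{a}(s) > \frac{1 + \rho}{p} \max\{s, a\} \, h_{a}'(s).
\]
\end{lem}

For the second inequality, write $M(\xi, J) := |J|^{-1} \int_{J} \xi(x) dx$ for the mean of a function $\xi$ over an interval $J$, and put
\[
\zeta(x) := L(x) - L(x - a), \qquad \eta(x) := L(x) - L(-x - a).
\]
These two functions have the same mean over $[-r, r]$, which we call $D(r)$.

\begin{lem}\label{lem:mean}
Let $p \geq 1$, $k_{1} > k_{2}$ and $a, t > 0$.
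Write $\{x : L(x) \leq t\} = [-\alpha, \beta]$, suppose that $\alpha - \beta > a$, and set
\[
(\xi, J) :=
\begin{cases}
(\eta, \, [-\beta - a, \, \alpha - a]), & \alpha - \beta \leq 2a, \\
(\zeta, \, [a - \alpha, \, \beta + a]), & \alpha - \beta > 2a.
\end{cases}
\]
Then $M(\xi, J \cap [-r, r]) \leq D(r)$ for all $r > 0$.
\end{lem}

The closest earlier results concern $p = 1$.
Yamaguchi, Yamaguchi and Nishii \cite{YYN} found \eqref{eq:var} for generalized Gaussian errors,
and \cite{YYH} extended it to (U).
Both papers differentiate an explicit formula for the difference of the two variances, which relies on the linearity of the loss.
The theorem of \cite{YYH} is the case $p = 1$, $c = C$, $\varphi(x) = x^{2}$ of Theorem~\ref{thm:cx}.
We know of no earlier version of \eqref{eq:var} for $p \neq 1$.
Ranking forecasts by a stochastic order of their losses is proposed in \cite{MHJ}.
The order in \eqref{eq:cx} is known as the dilation order (see \cite[Section~3.A]{SS}).
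The general tools below are classical:
Khinchin's representation of unimodal distributions (see \cite[Chapter~1]{DJ}),
the one-dimensional case of Anderson's inequality \cite{And},
and a single-crossing argument of the kind used by Karlin and Novikoff \cite{KN}.

The losses in (II) are standard in statistics.
The number $-C$ is a quantile of $Z$ for $p = 1$ \cite{KB}, an expectile for $p = 2$ \cite{NP},
and an $L_{p}$-quantile for general $p > 1$ \cite{Chen}.
In the electricity procurement problem that motivates \cite{YYH, YYN}, surplus and shortage are charged at fixed unit prices.
If the unit prices grow in proportion to the imbalance, then $p = 2$,
and Theorem~\ref{thm:sym} gives \eqref{eq:var} for all symmetric errors, including discrete and multimodal ones.

\section{Proof of results}
We begin with a reduction common to the inequalities in Theorems~\ref{thm:sym} and \ref{thm:cx}.
Suppose that $p > 1$, or that $p = 1$ and (U) holds.
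Exchanging $k_{1}$ with $k_{2}$ and $c$ with $-c$ preserves the distribution of $L(Z + c)$, so we may assume $k_{1} \geq k_{2}$.
The convex function $G(c) := \Ex[L(Z + c)]$ satisfies
\[
G'(c) = \Ex[L'(Z + c)], \qquad G'(0) = \frac{p (k_{1} - k_{2})}{2} \Ex[|Z|^{p - 1}] \geq 0.
\]
Moreover, $G'(c) - G'(0)$ has the sign of $c$.
For $p > 1$ this holds because $L'$ is strictly increasing,
and for $p = 1$ because $\Pb(0 < Z < |c|) > 0$ when $c \neq 0$.
Hence $G(c) > G(0) + c G'(0)$ for $c \neq 0$.
So if $c \neq 0$ and $G(c) \leq G(0)$, then $c < 0$ and $G'(0) > 0$.
As the case $c = 0$ is trivial, we may assume
\begin{equation}\label{eq:red}
k_{1} > k_{2}, \qquad \Pb(Z \neq 0) > 0, \qquad c = -a < 0, \qquad \delta := G(0) - G(-a) \geq 0.
\end{equation}

Write $x_{+} := \max\{x, 0\}$.
We use the following variant of Chebyshev's covariance inequality.

\begin{lem}\label{lem:cross}
Let $R$ be a random variable with values in an interval on which $g_{+}$ and $w$ are non-decreasing.
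If $\mu := \Ex[g(R)]$ is finite and non-negative, then $\Ex[(g(R) - \mu) w(R)] \geq 0$, provided that this expectation exists.
\end{lem}

\begin{proof}
We may assume that $g(R)$ is not almost surely equal to $\mu$.
Then $\{g \leq \mu\}$ and $\{g > \mu\}$ are non-empty.
Since $\mu \geq 0$, the second set equals $\{g_{+} > \mu\}$, and so it lies to the right of the first.
Choose $\lambda$ with $w \leq \lambda$ on the first set and $w \geq \lambda$ on the second.
Then $(g - \mu)(w - \lambda) \geq 0$, and we take expectations.
\end{proof}

Note that $g_{+}$ is non-decreasing on $\mathbb{R}_{>0}$ whenever $p \geq 1$ and $g(s)/s^{p - 1}$ is non-decreasing.
For $p > 1$, $u \geq 0$ and $s > 0$, the homogeneity of $L$ gives
\begin{equation}\label{eq:hom}
h_{u}'(s) = s^{p - 1} \, \frac{L'(1 - u/s) + L'(-1 - u/s)}{2}, \qquad
m_{0}(s) - m_{a}(s) = \int_{0}^{a} h_{u}'(s) du.
\end{equation}
Since $L'$ is increasing, $(h_{a}')_{+}$ and $(m_{0} - m_{a})_{+}$ are non-decreasing on $\mathbb{R}_{>0}$,
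and by continuity on $\mathbb{R}_{\geq 0}$.
Similarly, for $p \geq 1$ and $r > 0$,
\begin{align*}
D(r) &= \frac{1}{2r} \left( \int_{r - a}^{r} L(x) dx - \int_{-r - a}^{-r} L(x) dx \right) \\
&= r^{p - 1} \int_{0}^{a} \frac{L(1 - u/r) - L(-1 - u/r)}{2} du.
\end{align*}
The last integrand is non-decreasing in $r$ because $L$ is convex. Hence $D_{+}$ is non-decreasing.

We first derive the theorems, and then prove Lemmas~\ref{lem:odd} and \ref{lem:mean}.

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $p > 1$, assume \eqref{eq:red} with $C = -a$, and put $S := |Z|$.
Given $S$, the loss $L(Z - u)$ takes the values $m_{u}(S) \pm h_{u}(S)$ with equal probabilities.
Therefore
\begin{equation}\label{eq:split}
\Va[L(Z - u)] = \Va[m_{u}(S)] + \Ex[h_{u}(S)^{2}].
\end{equation}
We compare the two terms at $u = a$ and $u = 0$ separately.
All integrands below are $O(1 + S^{2p})$, so the expectations exist.

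The function $m_{0} + m_{a}$ is even and convex, hence non-decreasing on $\mathbb{R}_{\geq 0}$.
Also, $\Ex[m_{0}(S) - m_{a}(S)] = \delta \geq 0$.
By Lemma~\ref{lem:cross},
\begin{equation}\label{eq:even}
\Va[m_{0}(S)] - \Va[m_{a}(S)]
= \Ex\bigl[ (m_{0}(S) - m_{a}(S) - \delta)(m_{0}(S) + m_{a}(S)) \bigr] \geq 0.
\end{equation}

The functions $h_{0}(s) = (k_{1} - k_{2}) s^{p}/2$ and $h_{0} - h_{a}$ vanish at $0$ and are strictly increasing on $\mathbb{R}_{\geq 0}$,
the latter by \eqref{eq:hom}.
With $\rho = \min\{1, p - 1\}$, the same is true of $h_{0} - \rho h_{a} = (1 - \rho) h_{0} + \rho (h_{0} - h_{a})$, and so of
\[
w(s) := \frac{1 + \rho}{p} \max\{s, a\} \, (h_{0}(s) - \rho h_{a}(s)).
\]
Multiplying the inequality of Lemma~\ref{lem:odd} by $h_{0}(s) - \rho h_{a}(s)$, we get
\[
h_{0}(s)^{2} - \rho^{2} h_{a}(s)^{2} \geq w(s) h_{a}'(s),
\]
with strict inequality for $s > 0$.
The optimality of $C$ says that $\Ex[h_{a}'(S)] = G'(-a) = 0$.
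Lemma~\ref{lem:cross} with $g = h_{a}'$ now gives
\begin{equation}\label{eq:oddpart}
\Ex[h_{0}(S)^{2}] - \rho^{2} \Ex[h_{a}(S)^{2}] > \Ex[w(S) h_{a}'(S)] \geq 0.
\end{equation}
Since $\rho \leq 1$, it follows from \eqref{eq:split}, \eqref{eq:even} and \eqref{eq:oddpart} that
$\Va[L(Z + C)] < \rho^{-2} \Va[L(Z)]$.

It remains to show sharpness.
For $p \geq 2$, fix a bounded symmetric $Z$ with $|Z|$ non-constant, and let $k_{1} \to k_{2}$.
Then $C \to 0$, and both variances tend to $k_{2}^{2} \Va[|Z|^{p}] > 0$.

For $p < 2$, let $Z = \pm 1$ with equal probabilities.
If $1 < p < 2$, take $0 < a < 1$, $k_{1} = (1 + a)^{p - 1}$ and $k_{2} = (1 - a)^{p - 1}$.
Then $G'(-a) = 0$, so $C = -a$ and
\[
\frac{\Va[L(Z + C)]}{\Va[L(Z)]}
= \left( \frac{2a (1 - a^{2})^{p - 1}}{(1 + a)^{p - 1} - (1 - a)^{p - 1}} \right)^{2}
\to \frac{1}{(p - 1)^{2}} \qquad (a \to 0).
\]
If $p \leq 1$, take $k_{1} > k_{2}$.
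Then $G$ is concave on $[-1, 1]$, increases strictly with $|c|$ outside this interval, and satisfies $G(-1) < G(1)$.
So $C = -1$, and the ratio of the variances is $4^{p} k_{2}^{2}/(k_{1} - k_{2})^{2}$, which is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cx}]
Assume \eqref{eq:red}, and put $X := L(Z)$ and $Y := L(Z - a)$.
Recall that if $A$ and $B$ are integrable with equal means,
then $\Ex[\varphi(A)] \leq \Ex[\varphi(B)]$ for all convex $\varphi$
if and only if $\Ex[(t - A)_{+}] \leq \Ex[(t - B)_{+}]$ for all real $t$ \cite[Theorem~3.A.1]{SS}.
As $Y + \delta$ and $X$ have equal means, \eqref{eq:cx} will follow from
\begin{equation}\label{eq:stop}
\Ex[(t - Y)_{+}] \leq \Ex[(t + \delta - X)_{+}] \qquad (t \in \mathbb{R}).
\end{equation}
This is clear for $t \leq 0$.
For $t > 0$, we have $\{L \leq t\} = [-\alpha_{t}, \beta_{t}]$ with
$\alpha_{t} := (t/k_{2})^{1/p}$ and $\beta_{t} := (t/k_{1})^{1/p}$.
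The difference $\alpha_{t} - \beta_{t}$ increases with $t$.

Suppose first that $\alpha_{t} - \beta_{t} \leq a$, and let $0 < s \leq t$.
The events $X \leq s$ and $Y \leq s$ say that $Z$ lies in intervals of the same length,
centered at $-(\alpha_{s} - \beta_{s})/2$ and $a - (\alpha_{s} - \beta_{s})/2$ respectively.
The second center is at least as far from $0$ as the first.
By symmetry and (U), $\Pb(Y \leq s) \leq \Pb(X \leq s)$.
Integrating over $0 < s \leq t$ gives $\Ex[(t - Y)_{+}] \leq \Ex[(t - X)_{+}]$, and hence \eqref{eq:stop}.

Suppose next that $\alpha_{t} - \beta_{t} > a$, and take $(\xi, J)$ from Lemma~\ref{lem:mean}.
The variable $X - \xi(Z)$ is either $L(-Z - a)$ or $L(Z - a)$.
In both cases it has the distribution of $Y$, and it is at most $t$ exactly when $Z \in J$.
By Khinchin's theorem we may write $Z = RU$, where $U$ is uniform on $[-1, 1]$ and $R > 0$ is independent of $U$.
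Then $\Ex[D(R)] = \delta$.
Since $0 \in J$, the function $v(r) := \Pb(rU \in J)$ is non-increasing.
Lemma~\ref{lem:mean}, and then Lemma~\ref{lem:cross} with $g = D$ and $w = -v$, give
\begin{align*}
\Ex[(\xi(Z) - \delta) \mathbf{1}_{J}(Z)]
&= \Ex\bigl[ \bigl( M(\xi, J \cap [-R, R]) - \delta \bigr) v(R) \bigr] \\
&\leq \Ex[(D(R) - \delta) v(R)] \leq 0.
\end{align*}
Consequently,
\begin{align*}
\Ex[(t - Y)_{+}] &= \Ex[(t - X + \xi(Z)) \mathbf{1}_{J}(Z)] \\
&\leq \Ex[(t - X + \delta) \mathbf{1}_{J}(Z)] \leq \Ex[(t + \delta - X)_{+}].
\end{align*}
This proves \eqref{eq:stop}, and so \eqref{eq:cx}.

Now suppose that $\Va[Y] = \Va[X]$.
The right side of \eqref{eq:stop} minus the left side is continuous and non-negative,
and its integral over $t \in \mathbb{R}$ is $(\Va[X] - \Va[Y])/2 = 0$.
It therefore vanishes, so $Y + \delta$ and $X$ have the same distribution.
The essential infimum of $X$ is $0$, which forces $\delta = 0$.
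Put $\psi(x) := \Pb(x < Z \leq x + a)$ and $\theta := (k_{1}/k_{2})^{1/p} > 1$.
By symmetry, for all $t > 0$,
\[
0 = \Pb(Y \leq t) - \Pb(X \leq t) = \psi(\beta_{t}) - \psi(\theta \beta_{t} - a).
\]
Thus $\psi(x) = \psi((x + a)/\theta)$ for $x \geq 0$.
The map $x \mapsto (x + a)/\theta$ is a contraction of $\mathbb{R}_{\geq 0}$ and $\psi$ is continuous, so $\psi$ is constant there.
This contradicts $\sum_{n \geq 0} \psi(na) = 1/2$.
Hence $\Va[Y] < \Va[X]$.

For the converse, let $c$ be any point of the support of $Z$,
and apply \eqref{eq:cx} to $\varphi(x) = (-x - G(0))_{+}$.
The right side is $0$, so $L(Z + c) \geq G(c) - G(0)$ almost surely.
Since $-c$ is also in the support, the essential infimum of $L(Z + c)$ is $0$.
Therefore $G(c) \leq G(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
(i) We may assume $k_{1} > k_{2}$.
Fix $0 < \varepsilon < 1$ with $\varepsilon k_{1} < (1 - \varepsilon) k_{2}$, and let $U$ be uniform on $[-1, 1]$.
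For $N \geq 1$, let the distribution of $Z$ be the mixture of those of $U$ and $NU$ with weights $1 - \varepsilon$ and $\varepsilon$.
It satisfies (I) and (U).
Since $p < 1$, we have $|L(x) - L(y)| \leq k_{1} |x - y|^{p}$.
Hence, for $|c| \geq 1$,
\[
G(c) - G(0) \geq (1 - \varepsilon) \bigl( k_{2} (|c| - 1)^{p} - k_{1} \bigr) - \varepsilon k_{1} |c|^{p}.
\]
The right side is positive for large $|c|$.
So all minimizers lie in $[-B, B]$ for some $B \geq 1$ independent of $N$.
For $j = 1, 2$, uniformly in $|c| \leq B$ as $N \to \infty$,
\begin{equation}\label{eq:large}
\Ex[L(NU + c)^{j}] - \Ex[L(NU)^{j}]
= \frac{1}{2N} \left( \int_{N}^{N + c} L^{j} dx - \int_{-N}^{-N + c} L^{j} dx \right) = O(N^{jp - 1}).
\end{equation}
The derivative of $\Ex[L(U + c)]$ at $c = 0$ is $(k_{1} - k_{2})/2 > 0$,
so $\Ex[L(U + c_{0})] < \Ex[L(U)]$ for some $c_{0} \in (-1, 0)$.
By \eqref{eq:large} with $j = 1$, there is $\delta_{0} > 0$ such that
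$G(0) - G(C) \geq G(0) - G(c_{0}) \geq \delta_{0}$ for all large $N$.
By \eqref{eq:large} with $j = 2$,
\begin{align*}
\Va[L(Z + C)] - \Va[L(Z)]
&= (G(0) - G(C))(G(0) + G(C)) + O(1 + N^{2p - 1}) \\
&\geq \delta_{0} \varepsilon \Ex[L(U)] N^{p} + O(1 + N^{2p - 1}).
\end{align*}
This is positive for large $N$, because $p > \max\{0, 2p - 1\}$.

(ii) For $p < 2$, the two-point examples in the proof of Theorem~\ref{thm:sym} violate \eqref{eq:cx} with $\varphi(x) = x^{2}$.
Let $p \geq 2$, let $Z$ be uniform on $\{\pm 1, \pm 3\}$, and let $k_{1} = 1 + \kappa$ and $k_{2} = 1 - \kappa$ with $\kappa > 0$ small.
The implicit function theorem applied to $G'(C) = 0$ gives
\[
C = -\gamma \kappa + O(\kappa^{2}), \qquad
\gamma := \frac{1 + 3^{p - 1}}{(p - 1)(1 + 3^{p - 2})} \geq \frac{2}{p - 1}.
\]
By convexity, $0 \leq G(0) - G(C) \leq |C| G'(0) = O(\kappa^{2})$.
Since $p \gamma > 2$, for small $\kappa$ we have
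\[
L(1 + C) + G(0) - G(C) = 1 + (1 - p \gamma) \kappa + O(\kappa^{2}) < 1 - \kappa,
\]
whereas $L(Z) \geq 1 - \kappa$ always.
So for $\varphi(x) = (1 - \kappa - G(0) - x)_{+}$, the left side of \eqref{eq:cx} is positive and the right side is $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odd}]
By homogeneity we may take $a = 1$, $k_{2} = 1$ and $k_{1} = k > 1$.
If $0 \leq s < 1$, then $h_{0}(s) \geq 0$ and $2 h_{1}(s) = (1 - s)^{p} - (1 + s)^{p}$.
The claim follows in this case because $\rho (1 + s) < 1 + \rho$, and so
\[
2 \rho h_{1}(s) \geq -\rho (1 + s)^{p}
> -(1 + \rho) \bigl( (1 + s)^{p - 1} + (1 - s)^{p - 1} \bigr) = \frac{1 + \rho}{p} \cdot 2 h_{1}'(s).
\]
Now fix $s \geq 1$, and put $A(x) := s^{p} + \rho x^{p} - (1 + \rho) s x^{p - 1}$.
Then
\[
2 \left( h_{0}(s) + \rho h_{1}(s) - \frac{1 + \rho}{p} s h_{1}'(s) \right) = k A(s - 1) - A(s + 1).
\]
Since $k > 1$, it is enough to show that $A(s - 1) > 0$ and $A(s - 1) \geq A(s + 1)$.
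If $p \leq 2$, then $A(x) = s^{p} - x^{p} - p x^{p - 1} (s - x)$, and Taylor's formula gives
\[
A(s \pm 1) = p (p - 1) \int_{0}^{1} u (s \pm u)^{p - 2} du.
\]
Both claims follow, as $x^{p - 2}$ is positive and non-increasing.
If $p > 2$, then $\rho = 1$ and
\[
A(s \pm 1) = s^{p} - (s^{2} - 1)(s \pm 1)^{p - 2}.
\]
Both claims follow again, as $x^{p - 2}$ is now increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We have $\eta \leq 0$ on $[-a/2, 0]$, and $\eta(x) = x^{p} (k_{1} - k_{2} (1 + a/x)^{p})$ for $x > 0$.
Hence $\eta_{+}$ is non-decreasing on $[-a/2, \infty)$.
Also $\eta(\beta) = L(-\alpha) - L(-\beta - a) > 0$, so $\eta > 0$ on $[\beta, \infty)$.
The identity $\eta(-x - a) = -\eta(x)$ shows that
\begin{equation}\label{eq:cancel}
\int_{-r}^{r - a} \eta(x) dx = 0 \qquad (r \geq a/2).
\end{equation}
In both cases of the lemma, $J = [-b', b]$ with
\[
b := \min\{\alpha - a, \beta + a\} > \beta, \qquad b' := \max\{\alpha - a, \beta + a\}.
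\]
By \eqref{eq:cancel} and $b' - a \geq \beta$, we have $2 b' D(b') = \int_{b' - a}^{b'} \eta(x) dx > 0$.

We claim that
\begin{equation}\label{eq:claim}
M(\xi, [-r, b]) \leq \xi(b) \leq M(\xi, [b, r]) \qquad (b < r \leq b').
\end{equation}
For $\xi = \zeta$ this is clear, because $\zeta$ is non-decreasing by the convexity of $L$.
Let $\xi = \eta$, so that $b' = \beta + a$.
Since $\eta(b) > 0$, we have $\eta \leq \eta(b)$ on $[-a/2, b]$ and $\eta \geq \eta(b)$ on $[b, \infty)$.
This gives the second inequality in \eqref{eq:claim}, and also the first if $r \leq a/2$.
If $r > a/2$, then $-a/2 < r - a \leq \beta < b$, and \eqref{eq:cancel} yields
\[
\int_{-r}^{b} \eta(x) dx = \int_{r - a}^{b} \eta(x) dx \leq (b - r + a) \eta(b) \leq (b + r) \eta(b).
\]
This proves \eqref{eq:claim}.

If $r \leq b$, then $J \cap [-r, r] = [-r, r]$, and the lemma holds with equality.
If $b < r \leq b'$, then $J \cap [-r, r] = [-r, b]$.
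Here $D(r)$ is a weighted average of the two means in \eqref{eq:claim}, so it is at least the first of them.
If $r > b'$, then $J \cap [-r, r] = J$, and
\[
M(\xi, J) \leq D(b') \leq D(r).
\]
The first step is the case $r = b'$, and the second holds because $D(b') > 0$ and $D_{+}$ is non-decreasing.
\end{proof}

\begin{rem}
The proof of \eqref{eq:cx} for $c = -a < 0$ applies to any convex loss $L \geq 0$ that vanishes only at $0$ and has $\Ex[L(Z)] < \infty$,
provided that three functions are non-decreasing:
$D_{+}$, the restriction of $\eta_{+}$ to $[-a/2, \infty)$, and $\alpha_{t} - \beta_{t}$.
All three conditions hold if $L$ has a convex derivative.
Indeed, $\zeta$ is then convex, so $D$ is non-decreasing.
Next, $\eta'(x) = L'(x) + L'(-x - a)$ is convex and symmetric about $-a/2$,
so $\eta$ is convex on $[-a/2, \infty)$, and it vanishes at $-a/2$.
Finally,
\[
0 = \int_{-\alpha_{t}}^{\beta_{t}} L'(x) dx \leq (\alpha_{t} + \beta_{t}) \frac{L'(-\alpha_{t}) + L'(\beta_{t})}{2},
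\]
which gives $\frac{d}{dt}(\alpha_{t} - \beta_{t}) = 1/|L'(-\alpha_{t})| - 1/L'(\beta_{t}) \geq 0$.
For example, let $Z$ be symmetric and satisfy (U) and $\Ex[e^{Z}] < \infty$.
Then \eqref{eq:cx} holds for the LINEX loss $L(z) = e^{z} - z - 1$ at its optimal correction $C = -\log \Ex[e^{Z}]$.
\end{rem}

\end{document}
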